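\documentclass[pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A dichotomy for predicting arbitrary quantum processes with independent controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the outcome of an arbitrary quantum experiment can be predicted from its control settings. The experiment consists of $m$ control channels, drawn independently from a distribution $\mu$, interleaved with unknown channels of unbounded size and complexity. We prove a dichotomy for every distribution $\mu$ on channels of fixed dimension, decided by one algebraic equation on the Kraus operators. If the equation has no solution, a classical algorithm learns every experiment to mean squared error $\epsilon$ with $m^{\cO(\log(1/\epsilon))}$ runs and time, and this exponent is optimal. If it has a solution, some experiments require $2^{\Omega(m^{1/9})}$ runs at constant error. Smoothness does not decide the matter. Qubit rotations are easy with three possible angles and hard with two, and a pulse with a uniformly random phase on a qutrit is hard. For patches of width $w$ in an arbitrary variational landscape, the cost is polynomial when $w=\cO(m^{-1/2})$, stretched exponential when $w=m^{-\nu}$ with $0<\nu<1/2$, and polynomial again when $w$ is constant. The main tool is a hypercontractive inequality for sequential quantum processes with unlimited memory.
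\end{abstract}

\maketitle

\section{Introduction}

A basic task in quantum learning theory is to predict $\Tr(O\mathcal{E}(\rho))$, where $\mathcal{E}$ is an unknown process, $O$ is an observable, and $\rho$ is a random input. Huang, Chen and Preskill \cite{HCP} discovered that no assumption on $\mathcal{E}$ is needed. If the distribution of $n$-qubit inputs is invariant under single-qubit Clifford gates, a machine learning (ML) algorithm reaches mean squared error $\epsilon$ in time $n^{\cO(\log(1/\epsilon))}$. They asked whether every smooth input distribution allows efficient prediction and, if not, which ones do. Chen et al.\ \cite{Chen} answered this for product distributions over product states of qubits, where the only obstruction is that the inputs are classical. They left entangled inputs open, including the outputs of small circuits.

The same question arises in the search for classical surrogates of variational circuits \cite{Cerezo}. Guarantees are known when each layer is invariant under single-qubit Clifford gates \cite{Angrisani}, and when the target function is promised to have a small gradient \cite{Du}, a small Fourier entropy \cite{Wang}, or a small bond dimension \cite{Shin}. For an arbitrary circuit with $m$ parameters, Lerch et al.\ \cite{Lerch} give efficient surrogates on patches of width $\cO(1/\sqrt m)$.

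In this work, we settle the question for inputs prepared from independent random controls. A control may be a gate, a noisy operation, a state preparation, or any other channel of fixed dimension. Arbitrary unknown dynamics may act between the controls, so the states can be highly entangled and the circuit can have any depth. We show that every nontrivial control distribution falls into one of two classes. In the first, the worst-case cost of prediction is $m^{\Theta(\log(1/\epsilon))}$. In the second, it is exponential in a power of $m$.

The obstruction is \emph{phase kickback}. A sequence of controls can write a statistic of its settings into the phase of a pointer, even when no single setting can be read reliably. An unknown process can then apply an arbitrary Boolean function to many such statistics. Our main theorem says that this is the only obstruction.

The positive direction cannot use low-degree truncation as in \cite{HCP,Chen}, since rotations of a single qubit already produce $\cos(\theta_1+\dots+\theta_m)$. We prove a hypercontractive inequality, deduce that the target is close to a matrix product of small bond dimension, and learn that matrix product. The last step adapts known methods \cite{Cramer,Bakshi,KM}. The criterion, the inequality, the resulting bound on the bond dimension, and the lower bounds are the new contributions.

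\section{Learning experiments with random controls}

\subsection{Experiments and predictions}

Let $\mu$ be a probability distribution on channels from $d\times d$ to $d'\times d'$ matrices. We write $x$ for a sample from $\mu$ and $\cN_x$ for its action. An \emph{experiment} consists of a state $\rho_0$, channels $\Phi_1,\dots,\Phi_m$, and an observable $O$ with $\norm{O}\le1$. It defines
\begin{equation}
\rho_t(x_1,\dots,x_t)=\Phi_t\big((\cN_{x_t}\otimes\mathrm{id})(\rho_{t-1}(x_1,\dots,x_{t-1}))\big),\qquad f(\mathbf{x})=\Tr(O\rho_m(\mathbf{x})).
\end{equation}
The identity acts on a memory of arbitrary finite dimension, so an experiment is a general quantum comb \cite{Comb}. An unknown process $\mathcal{E}$ applied to the prepared state is absorbed into $\Phi_m$.

The learner knows $\mu$ and $m$, and nothing about the experiment. In one \emph{run}, it chooses settings $\mathbf{x}$ and receives an outcome $y\in\{\pm1\}$ with mean $f(\mathbf{x})$. It must output a function $h$ with
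\begin{equation}\label{eq:goal}
\E_{\mathbf{x}\sim\mu^{\otimes m}}|h(\mathbf{x})-f(\mathbf{x})|^2\le\epsilon .
\end{equation}
Let $N_\mu(m,\epsilon)$ be the least number of possibly adaptive runs that achieves this with probability $9/10$ for every experiment.

As in \cite{Chen}, the predictor receives a classical description of the input. The predictor of \cite{HCP} receives reduced density matrices instead, and its input distribution need not come from independent controls, so our results do not contain that theorem.

\subsection{Phase kickback}

Let $\cK_x$ be the linear span of the Kraus operators of $\cN_x$.

\begin{definition}[Kickback]
The distribution $\mu$ \emph{admits kickback} if there are a $d\times d$ state $\tau$, a Hermitian matrix $\Delta$, and a nonconstant real function $g$ on the support of $\mu$ such that
\begin{equation}\label{eq:kick}
\Tr(\Delta K^\dagger K')=i\,\big(g(x)-g(x')\big)\Tr(\tau K^\dagger K')
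\end{equation}
for all $x,x'$ in the support and all $K\in\cK_x$, $K'\in\cK_{x'}$. Otherwise $\mu$ is \emph{kickback-free}.
\end{definition}

The numbers $\Tr(\tau K^\dagger K')$ form the Gram matrix of the outputs on a purification of $\tau$. Eq.~\eqref{eq:kick} says that moving the input along $\Delta$ changes this matrix in the same way as attaching a phase proportional to $g(x)$ to the outputs. When $\Delta=0$, it says that $g(x)$ can be measured perfectly. The condition is similar in spirit to the Kraus-span criteria of quantum metrology \cite{FI,ZJ}, which concern repeated uses of one unknown channel.

\begin{proposition}[Examples]\label{prop:ex}
\leavevmode
\begin{enumerate}
\item[(a)] A random rotation $e^{i\theta Z/2}$ admits kickback if and only if $\theta$ takes exactly two values modulo $2\pi$.
\item[(b)] A random gate with a density on a compact connected group of unitaries is kickback-free. So is $e^{i\theta H}$ for any Hermitian $H$, if $\theta$ has a density.
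\item[(c)] A random state preparation ($d=1$) admits kickback if and only if its states split into two nonempty, mutually orthogonal classes.
\item[(d)] If all channels in the support have full Kraus rank, then $\mu$ is kickback-free.
\item[(e)] The qutrit gate $1\oplus\exp\big(\tfrac{i\pi}{4}(\cos\theta\,X+\sin\theta\,Y)\big)$ with uniform $\theta$ admits kickback.
\end{enumerate}
\end{proposition}

Part (c) extends the criterion of \cite{Chen} to mixed states of any dimension. Part (e) is an analytic family with a uniformly distributed parameter, and it lies on the hard side. That gate can be built from fixed gates and two qubit rotations by the same angle. Using each angle twice is therefore enough to destroy learnability.

\section{Algorithm for learning an unknown experiment}

\subsection{ML algorithm}\label{sec:alg}

Let $\cF\subseteq L^2(\mu)$ be the space of complex linear functions of the Choi matrix of $\cN_x$. It contains the constants and has dimension $D\le(dd')^2$. Every target $f$ lies in $\cF^{\otimes m}$. We assume that the learner can sample from $\mu$ and evaluate an orthonormal basis of $\cF$, and we count arithmetic operations.

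The data are collected nonadaptively. For each $t\in[m]$, the learner performs a batch of paired runs
\begin{equation}
(\mathbf{x},\mathbf{z})\mapsto y,\qquad(\mathbf{x}',\mathbf{z})\mapsto y',
\end{equation}
where $\mathbf{x},\mathbf{x}'\sim\mu^{\otimes t}$ and $\mathbf{z}\sim\mu^{\otimes(m-t)}$ are independent. It also performs one batch of independent runs.

The algorithm has a hyperparameter $\eta>0$ and builds spaces $W_t\subseteq\cF^{\otimes t}$, starting from $W_0=\mathbb{C}$. At step $t$, let $\{u_a\}$ be the product orthonormal basis of $W_{t-1}\otimes\cF$. The algorithm computes a Hermitian median-of-means estimate $\hat M$ of
\begin{equation}\label{eq:M}
M_{ab}=\E\big[\,y\,y'\,\overline{u_a(\mathbf{x})}\,u_b(\mathbf{x}')\big].
\end{equation}
It defines $W_t$ as the span of the eigenvectors of $\hat M$ with eigenvalue at least $2\eta$. Finally, it estimates the coefficients $\E[y\,\overline{u(\mathbf{x})}]$ for an orthonormal basis $\{u\}$ of $W_m$, and outputs the real part $h$ of the resulting expansion. Evaluating $h$ amounts to multiplying $m$ matrices, one for each setting.

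\subsection{Rigorous guarantee}

Throughout, $m\ge2$ and $0<\epsilon,\delta\le1/2$.

\begin{theorem}[Dichotomy]\label{thm:main}
Consider any distribution $\mu$ on channels of fixed dimension. The constants below depend only on $\mu$.
\begin{enumerate}
\item[(a)] If $\mu$ is kickback-free, the ML algorithm achieves Eq.~\eqref{eq:goal} for every experiment, with probability $1-\delta$, using
\begin{equation}
m^{\cO(\log(1/\epsilon))}\log(1/\delta)
\end{equation}
runs and classical time. Unless $\mu$ is a point mass, $N_\mu(m,\epsilon)\ge m^{\Omega(\log(1/\epsilon))}$ for each sufficiently small $\epsilon$ and all large $m$.
\item[(b)] If $\mu$ admits kickback, then $N_\mu(m,1/200)\ge2^{\Omega(m^{1/9})}$.
\end{enumerate}
\end{theorem}

The cost in part (a) is independent of the number of qubits and of the complexity of the $\Phi_t$. One dataset can also serve many observables. If each run ends with a randomized Pauli measurement of $n$ output qubits, an extra factor $\cO(\log n)$ in the number of runs suffices for all bounded-degree observables of norm at most one; see Appendix~\ref{app:learn}.

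Our second theorem makes the constants quantitative for variational circuits. Let $\mu_w$ be the distribution of $e^{i\theta Z/2}$ with $\theta$ uniform on $[-w,w]$. Fixed gates can be absorbed into the $\Phi_t$. Hence $\mu_w$ describes a patch around any point of any circuit of Pauli rotations with separate angles.

\begin{theorem}[Patches of arbitrary landscapes]\label{thm:patch}
Let $0<w\le1$. The constants below are absolute.
\begin{enumerate}
\item[(a)] The ML algorithm learns every experiment with $m^{\cO(k)}\log(1/\delta)$ runs and time, where
\begin{equation}
k=\min\big\{w^{-2}\log(1/\epsilon),\ mw^2+\log(1/\epsilon)\big\}.
\end{equation}
\item[(b)] For each sufficiently small $w$, each $\epsilon\le1/200$, and all large $m$, we have $N_{\mu_w}(m,\epsilon)=m^{\Theta(w^{-2}\log(1/\epsilon))}$.
\item[(c)] If $w=m^{-\nu}$ with $0<\nu<1/2$ fixed, then $\log N_{\mu_w}(m,1/200)=\Omega\big(m^{\min\{2\nu,(1-2\nu)/4\}}\big)$ for all large $m$.
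\end{enumerate}
\end{theorem}

Thus the exponent $1/2$ in the width guaranteed by \cite{Lerch} cannot be lowered to any positive value, although every constant width is again efficiently learnable.

\section{Proof ideas}

\subsection{Hypercontractivity from the absence of kickback}

Call an experiment \emph{faithful} if all its states $\rho_t(x_1,\dots,x_t)$ are positive definite. Any experiment is a limit of faithful ones, obtained by adding weak depolarizing noise. We write $\sigma_t=\E\rho_t$. For matrices, $\norm{\cdot}_2$ is the Frobenius norm. For functions, $\norm{\cdot}_q$ is the $L^q$ norm under the distribution of the settings. A moment argument in Appendix~\ref{app:kick} lets us assume that $\mu$ has finite support.

\begin{theorem}[Hypercontractivity for sequential experiments]\label{thm:hyper}
Let $\mu$ be finitely supported and kickback-free. There is $q>2$, depending only on $\mu$, such that for every faithful experiment of any length and every matrix $O$,
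\begin{equation}
\Big(\E_{\mathbf{x}}\big|\Tr(O\rho_m(\mathbf{x}))\big|^q\Big)^{1/q}\le\norm{\sigma_m^{1/4}O\sigma_m^{1/4}}_2 .
\end{equation}
\end{theorem}

Quantum hypercontractive inequalities are usually proved for tensor products of channels \cite{King,BDR}. Here there is no tensor product structure on the quantum side. For $q=2$, the statement is a data processing inequality, which can be proved by complex interpolation as in \cite{Beigi}. As in work on recovery maps \cite{JRSWW}, we keep the remainder in the interpolation argument. We show that if the remainder can be made arbitrarily small compared with the variance of the output, then Eq.~\eqref{eq:kick} has a solution. Otherwise the remainder pays for an exponent $q>2$, with no loss from one control to the next. The proof is in Appendix~\ref{app:hyper}.

\subsection{Low-rank approximation from hypercontractivity}

Theorem~\ref{thm:hyper} limits the number of large singular values of the map from observables to functions of the settings. Truncating this map separately at each time could multiply the error by $m$. Appendix~\ref{app:rank} avoids the loss by carrying the remaining error budget as an operator.

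\begin{theorem}[A feature space for all processes]\label{thm:rank}
Let $\mu$ be kickback-free. For any $\rho_0,\Phi_1,\dots,\Phi_m$, there are spaces $V_0=\mathbb{C}$ and $V_t\subseteq V_{t-1}\otimes\cF$, each of dimension at most $r=m^{\cO(\log(1/\epsilon))}$, with the following property. For every channel $\mathcal{E}$ and every $O$ with $\norm{O}\le1$, the function $\Tr(O\mathcal{E}(\rho_m(\mathbf{x})))$ is within squared $L^2$ distance $\epsilon$ of $V_m$.
\end{theorem}

The space $V_m$ takes the place of the low-weight Pauli expectation values in \cite{HCP}. If it is known, estimating coefficients from $\cO(r/\epsilon)$ independent samples gives error $\cO(\epsilon)$. Appendix~\ref{app:learn} shows that paired runs remove the need to know it.

\subsection{Lower bounds from kickback}

Suppose that Eq.~\eqref{eq:kick} holds. A pointer selects slightly different inputs for a block of $L$ controls and acquires a phase proportional to $\sum_i g(x_i)$. The other registers remain almost independent of the pointer, so phase estimation reads the sum with an error far below its standard deviation. An unknown function of many such readings is hard to learn. Appendix~\ref{app:lower} gives the construction.

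\section{Outlook}

For independent controls, the question of \cite{HCP} now has an exact answer in terms of a single use of the control. Several questions remain. We do not know the best exponent in Theorem~\ref{thm:main}(b), or the exact cost in the intermediate range of Theorem~\ref{thm:patch}. Our hard experiments contain Boolean functions with long descriptions, and we make no claim about their circuit size. For general $\mu$, the exponent $q$ comes from a compactness argument, and a formula for it would be useful. Finally, it is natural to seek a criterion for correlated controls. Proposition~\ref{prop:ex}(e) shows that correlation within pairs can already change the answer.

\appendix

\section{Properties of the kickback condition}\label{app:kick}

Inner products are conjugate-linear in the first argument. We write $K_{x,b}$ for Kraus operators of $\cN_x$. Setting $x=x'$ and $K=K'=K_{x,b}$ in Eq.~\eqref{eq:kick} and summing over $b$ gives $\Tr\Delta=0$.

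\begin{lemma}[Linearity]\label{lem:linear}
If Eq.~\eqref{eq:kick} holds, there is a linear map $\Theta$ with $\Theta(K)=g(x)K\tau^{1/2}$ for all $x$ in the support and all $K\in\cK_x$. Moreover, $g$ is the restriction of a real linear function of the Choi matrix.
\end{lemma}
\begin{proof}
Suppose $\sum_iK_i=0$ with $K_i\in\cK_{x_i}$. Summing Eq.~\eqref{eq:kick} over $K'=K_i$ shows that $\sum_ig(x_i)K_i\tau^{1/2}$ is orthogonal to $K\tau^{1/2}$ for every $x$ and $K\in\cK_x$. It also lies in the span of these matrices, so it vanishes. Hence $\Theta$ is well defined on $\sum_x\cK_x$, and we extend it linearly. Now $g(x)=\mathrm{Re}\sum_b\ip{K_{x,b}\tau^{1/2}}{\Theta(K_{x,b})}$, which is linear in the Choi matrix.
\end{proof}

\begin{lemma}[Reduction to finite support]\label{lem:finite}
For every kickback-free $\mu$, there is a finitely supported kickback-free $\mu'$ whose Choi matrix has the same first and second moments.
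\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, some $\mu'$ on a finite subset of the support of $\mu$ matches all moments of degree at most three. Suppose that $(\tau,\Delta,g)$ solves Eq.~\eqref{eq:kick} for $\mu'$, and extend $g$ by Lemma~\ref{lem:linear}. The function
\[
\sum_{b,b'}\Big|\Tr\Big[\big(\Delta-i(g(x)-g(x'))\tau\big)K_{x,b}^\dagger K_{x',b'}\Big]\Big|^2
\]
is a nonnegative polynomial of degree at most three in each of the two Choi matrices. Its mean is zero under $\mu'\times\mu'$, and hence under $\mu\times\mu$. By continuity it vanishes on the support, so $\mu$ admits kickback, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(a) For two angles $\theta_0$ and $\theta_0+\alpha$, take $\tau=I/2$, $\Delta=\frac12\cot(\alpha/2)Z$, and $g$ equal to $1$ and $0$ respectively. For one angle there is no nonconstant $g$. For three or more angles, use the Kraus operator $\mathrm{diag}(1,e^{i\theta})$. A nonzero row of $\tau^{1/2}$ in Lemma~\ref{lem:linear} shows that $g=c+c'e^{\pm i\theta}$. Since $g$ is real and three points of a circle are not collinear, $c'=0$.

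(b) By Lemma~\ref{lem:linear}, both sides of Eq.~\eqref{eq:kick} are real analytic in the two unitaries, so the equation extends to the whole group. For $e^{i\theta H}$, it extends to all $\theta$ and then to the closure, which is a compact connected group. Take $K=U$ and $K'=UW$ with $W$ near $I$. Then $\Tr(\tau W)\ne0$, so $g(U)-g(UW)$ does not depend on $U$. Its Haar average is zero. Thus $g$ is locally constant, and hence constant.

(c) Here $\Delta=0$, and Eq.~\eqref{eq:kick} says that states with different values of $g$ are orthogonal.

(d) Any $K$ with $K\tau^{1/2}\neq0$ lies in every $\cK_x$, so Lemma~\ref{lem:linear} forces $g$ to be constant.

(e) The lower block is $W_\theta=(I+i\cos\theta\,X+i\sin\theta\,Y)/\sqrt2$, and $\Tr(XW_\theta^\dagger W_{\theta'})=i(\cos\theta'-\cos\theta)$. Take $\tau=1\oplus0$, $\Delta=0\oplus X$, and $g=-\cos\theta$.
\end{proof}

\section{Hypercontractivity for sequential experiments}\label{app:hyper}

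In this appendix, $\mu$ has finite support $\mathcal{X}$ and smallest weight $\mu_*$.

\subsection{Analytic families}

Let $\beta(s)=1/\cosh(\pi s)$, which is a probability density on $\mathbb{R}$. For an entire function $\phi$ bounded on the strip $0\le\mathrm{Re}\,z\le1$, the Poisson formula reads $\phi(1/2)=\frac12\int(\phi(is)+\phi(1+is))\beta(s)\,ds$. Let $G$ be a vector-valued function of the same kind. Taking $\phi(z)=\ip{G(1-\bar z)}{G(z)}$ gives
\begin{equation}\label{eq:pair}
\norm{G(1/2)}^2=\int\mathrm{Re}\,\ip{G(is)}{G(1+is)}\,\beta(s)\,ds .
\end{equation}

Let $\xi(z)$ be a vector on the input of the control and an ancilla. Let $Y(z)$ be a matrix from the output and the ancilla to any finite-dimensional space. We call $(Y,\xi)$ \emph{admissible} if both functions are entire and bounded on the strip, $Y(is)$ is an isometry for all real $s$, $Y(1/2)$ is injective, and $\xi(1/2)\ne0$. Define
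\begin{equation}
G_x(z)=\bigoplus_bY(z)(K_{x,b}\otimes I)\xi(z),\qquad p(x)=\norm{G_x(1/2)}^2>0 .
\end{equation}
We regard $a_x(s)=G_x(is)$ and $b_x(s)=G_x(1+is)$ as vectors in $L^2(\beta)$. Since $\norm{G_x(is)}=\norm{\xi(is)}$, the norm $\norm{a}:=\norm{a_x}$ does not depend on $x$. Eq.~\eqref{eq:pair} says that $p(x)=\mathrm{Re}\,\ip{a_x}{b_x}$.

\subsection{A gap from the absence of kickback}

\begin{lemma}[Gap]\label{lem:gap}
If $\mu$ is kickback-free, there is $\gamma\in(0,1]$ such that every admissible pair with $\norm{a}=1$, in any dimensions, satisfies
\begin{equation}\label{eq:gap}
\E_x\norm{b_x-p(x)a_x}^2\ge\gamma\Var(p).
\end{equation}
\end{lemma}
\begin{proof}
Write $\varrho^2$ for the left side. If the lemma fails, there is a sequence of admissible pairs with $\Var(p)>0$ and $\varrho^2/\Var(p)\to0$. Replacing $Y(z)$ by $c^zY(z)$ with $c>0$ multiplies both $p$ and $\varrho$ by $c$. So we may assume $\max p=1$, and then $\varrho\to0$. We pass to subsequences freely. Implied constants are uniform along the sequence.

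Index all Kraus operators by $j=(x,b)$, let $G_j$ be the corresponding summand of $G_x$, and regard functions of $x$ as diagonal matrices in this index. Define
\[
\cC(\zeta)_{jk}=\Tr(\zeta K_j^\dagger K_k).
\]
This map preserves adjoints, and $\Tr\cC(\zeta)=|\mathcal{X}|\Tr\zeta$. Eq.~\eqref{eq:kick} becomes $\cC(\Delta)=i[g,\cC(\tau)]$. It therefore suffices to find a state $\tau$ and a nonconstant real $g$ such that $[g,\cC(\tau)]$ lies in the range of $\cC$.

Let $\tau_s$ be the reduced matrix of $\xi(is)\xi(is)^\dagger$ on the input of the control. Since $Y(is)$ is an isometry,
\begin{equation}\label{eq:gram}
\ip{G_j(is)}{G_k(is)}=\cC(\tau_s)_{jk}.
\end{equation}
These matrices have fixed size, so we can take limits even if the ancillas grow.

Put $F_x(z)=p(x)^{-z}G_x(z)$ and $e_x=F_x(1/2)$, which is a unit vector. By Eq.~\eqref{eq:pair} applied to $F_x-e_x$, the two boundary values of $F_x-e_x$ have an inner product with zero real part. Each thus has norm at most that of their difference:
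\begin{equation}\label{eq:close}
\Big(\int\norm{G_x(is)-p(x)^{is}e_x}^2\beta(s)\,ds\Big)^{1/2}\le\frac{\norm{b_x-p(x)a_x}}{p(x)}=\cO\Big(\frac{\varrho}{p(x)}\Big).
\end{equation}

\emph{Case 1: $\min p$ stays bounded away from zero.} Let $\ell=\log p$ and $g=\ell/\norm{\ell}_\infty$. Then $g$ has maximum $0$ and minimum $-1$. Also, $\norm{\ell}_\infty$ is bounded and is at least $\sqrt{\Var(p)}$, so $\varrho/\norm{\ell}_\infty\to0$. Let $\Gamma_{jk}=\ip{e_j}{e_k}$, where $e_j$ is the $j$th summand of $e_x$. Eqs.~\eqref{eq:gram} and \eqref{eq:close} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:orbit}
\int\norm{\cC(\tau_s)-e^{-is\ell}\Gamma e^{is\ell}}\,\beta(s)\,ds=\cO(\varrho).
\end{equation}
Fix $0<\kappa\le1$. Averaging over $|s|\le\kappa$ shows that $\Gamma$ is within $\cO(\kappa+\varrho/\kappa)$ of the image of the positive cone under $\cC$. Next, Taylor expansion gives
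\[
\int_{-\kappa}^{\kappa}\frac{3s}{2\kappa^3}\,e^{-is\ell}\Gamma e^{is\ell}\,ds=-i[\ell,\Gamma]+\cO(\kappa\norm{\ell}_\infty^2).
\]
By Eq.~\eqref{eq:orbit}, $[g,\Gamma]$ is then within $\cO\big(\kappa+\varrho/(\kappa^2\norm{\ell}_\infty)\big)$ of the range of $\cC$. Take a limit of $(g,\Gamma)$ along the sequence, and then let $\kappa\to0$. The image of the positive cone is closed, by the trace identity for $\cC$, and $\Tr\Gamma=|\mathcal{X}|$. Hence the limit satisfies $\Gamma=\cC(\tau)$ for a state $\tau$, and $[g,\Gamma]$ lies in the range of $\cC$. The limiting $g$ is nonconstant, so $\mu$ admits kickback.

\emph{Case 2: $\min p\to0$.} Let $p\to p_\infty$, and let $g$ be the indicator of $\{p_\infty>0\}$. It is nonconstant. By Cauchy's theorem, the entire function
\[
e^{z^2}\ip{G_j(1-\bar z)}{G_k(z)}
\]
has the same integral over the lines $z=is$ and $z=1+is$. On both lines, $|e^{z^2}|=\cO(\beta(s))$. We can therefore replace $G_j(1+is)$ by $p_jG_j(is)$ in the first integral, and $G_k(1+is)$ by $p_kG_k(is)$ in the second, at a cost of $\cO(\varrho)$. This yields
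\[
p_j\,\cC(\zeta)_{jk}=\cO(p_k+\varrho),\qquad\zeta=\int e^{-s^2}\tau_s\,ds .
\]
Eq.~\eqref{eq:close} at a point with $p(x)=1$ shows that $\norm{\xi(is)}\to1$ in $L^2(\beta)$. Thus $\Tr\zeta\to\sqrt\pi$, and $\zeta/\sqrt\pi$ converges along a subsequence to a state $\tau$. It satisfies $\cC(\tau)_{jk}=0$ whenever $g_j=1$ and $g_k=0$. Since $\cC(\tau)$ is Hermitian, $[g,\cC(\tau)]=0$. Again $\mu$ admits kickback.

Both cases contradict the hypothesis.
\end{proof}

\begin{lemma}[Explicit gap for rotations]\label{lem:rot}
For a random rotation $e^{i\theta Z/2}$, let $\lambda_-\le\lambda_+$ be the eigenvalues of the covariance matrix of $(\cos\theta,\sin\theta)$, with $\lambda_+>0$. Then Eq.~\eqref{eq:gap} holds with $\gamma=\lambda_-/(\lambda_-+\lambda_+)$.
\end{lemma}
\begin{proof}
Use the Kraus operator $\mathrm{diag}(1,e^{i\theta})$. Fix $s$ and write $\xi(is)=\xi_0\oplus\xi_1$ according to the state of the qubit. Apply the contraction $\mathrm{diag}(1,e^{-i\theta})Y(is)^\dagger$ to $b_\theta(s)-p(\theta)a_\theta(s)$. The result has the form
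\[
(v_0+e^{i\theta}v_0'-p(\theta)\xi_0)\oplus(v_1+e^{-i\theta}v_1'-p(\theta)\xi_1),
\]
with vectors $v_i,v_i'$ independent of $\theta$. Since $p$ is real, it has the same distance in $L^2(\mu)$ from $\mathrm{span}\{1,e^{i\theta}\}$ and from $\mathrm{span}\{1,e^{-i\theta}\}$. The square of this distance is
\[
\Var(p)-\frac{|\mathrm{Cov}(p,e^{i\theta})|^2}{\lambda_-+\lambda_+}\ge\Var(p)-\frac{\lambda_+\Var(p)}{\lambda_-+\lambda_+}=\gamma\Var(p).
\]
The displayed vector thus has mean squared norm at least $\gamma\Var(p)\norm{\xi(is)}^2$. Integrate against $\beta$.
\end{proof}

\subsection{One control}

Set $q=2+\gamma\mu_*/2$ and $q'=q/(q-1)$.

\begin{lemma}[Improved Cauchy--Schwarz inequality]\label{lem:cs}
Every admissible pair satisfies $\norm{p}_q^2\le\norm{a}^2\,\E_x\norm{b_x}^2$.
\end{lemma}
\begin{proof}
Rescale $\xi$ so that $\norm{a}=1$. Since $p(x)=\mathrm{Re}\,\ip{a_x}{b_x}$, Eq.~\eqref{eq:gap} gives
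\[
\E\norm{b_x}^2=\norm{p}_2^2+\E\norm{b_x-p(x)a_x}^2\ge\norm{p}_2^2+\gamma\Var(p).
\]
On the other hand, $\norm{p}_4^4-\norm{p}_2^4=\Var(p^2)\le4\norm{p}_\infty^2\Var(p)\le4\norm{p}_2^2\Var(p)/\mu_*$. H\"older's inequality with $\vartheta=2-4/q\le q-2$ gives
\[
\norm{p}_q^2\le\norm{p}_2^2\Big(\frac{\norm{p}_4^4}{\norm{p}_2^4}\Big)^{\vartheta/2}\le\norm{p}_2^2+\frac{2\vartheta}{\mu_*}\Var(p)\le\norm{p}_2^2+\gamma\Var(p).\qedhere
\]
\end{proof}

For $\sigma>0$, write $\norm{X}_\sigma=\norm{\sigma^{-1/4}X\sigma^{-1/4}}_2$.

\begin{lemma}[One-step inequality]\label{lem:step}
Let $\cM_x=\Phi\circ(\cN_x\otimes\mathrm{id})$ for a channel $\Phi$. Suppose that $\sigma>0$ and $\bar\sigma=\E_x\cM_x(\sigma)>0$. Let $\psi_l$ be finitely many nonzero vectors with $\rho=\sum_l\psi_l\psi_l^\dagger>0$, and let $u_l\ge0$ be functions on $\mathcal{X}$ with $\norm{u_l}_{q'}\le1$. Then
\begin{equation}
\Big\lVert\sum_l\E_x\,u_l(x)\cM_x(\psi_l\psi_l^\dagger)\Big\rVert_{\bar\sigma}\le\norm{\rho}_\sigma .
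\end{equation}
\end{lemma}
\begin{proof}
Take $A>0$ with $\norm{A}_2=1$, and put $p_l(x)=\Tr\big(\bar\sigma^{-1/4}A\bar\sigma^{-1/4}\cM_x(\psi_l\psi_l^\dagger)\big)$. The left side is the supremum of $\sum_l\E u_lp_l$ over such $A$. By H\"older's inequality, it suffices to show $\sum_l\norm{p_l}_q\le\norm{B}_2$, where $B=\sigma^{-1/4}\rho\sigma^{-1/4}$.

Let $U$ be a Stinespring isometry of $\Phi$, and define
\[
Y(z)=(A^z\bar\sigma^{-z/2}\otimes I)U,\qquad\xi_l(z)=\sigma^{z/2}B^{1/2-z}\sigma^{-1/4}\psi_l .
\]
Each pair $(Y,\xi_l)$ is admissible. Since $\xi_l(1/2)=\psi_l$, its function $p$ is $p_l$. Denote its boundary vectors by $a^l_x$ and $b^l_x$. We have
\[
\sum_l\xi_l(z)\xi_l(z)^\dagger=\sigma^{z/2}B^{2-2\,\mathrm{Re}\,z}\sigma^{\bar z/2}.
\]
On $\mathrm{Re}\,z=0$, the trace of this matrix is $\Tr B^2$, so $\sum_l\norm{a^l}^2=\Tr B^2$. On $\mathrm{Re}\,z=1$, the matrix equals $\sigma$, and $\Tr(A^z\bar\sigma^{-z/2}\,\bar\sigma\,\bar\sigma^{-\bar z/2}A^{\bar z})=\Tr A^2$. Hence $\sum_l\E_x\norm{b^l_x}^2=1$. Lemma~\ref{lem:cs} and the Cauchy--Schwarz inequality over $l$ finish the proof.
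\end{proof}

\subsection{Proof of Theorem~\ref{thm:hyper}}

Let $F>0$ be a function on $\mathcal{X}^m$. Put $F_m=F$ and $F_{t-1}(\mathbf{x})=\norm{F_t(\mathbf{x},\cdot)}_{q'}$ for $\mathbf{x}\in\mathcal{X}^{t-1}$, so that $F_0=\norm{F}_{q'}$. For each such $\mathbf{x}$, decompose $\mu^{\otimes(t-1)}(\mathbf{x})F_{t-1}(\mathbf{x})\rho_{t-1}(\mathbf{x})$ into positive rank-one terms, and assign to each term the function $u=F_t(\mathbf{x},\cdot)/F_{t-1}(\mathbf{x})$. Lemma~\ref{lem:step} gives
\[
\norm{\E F_t\rho_t}_{\sigma_t}\le\norm{\E F_{t-1}\rho_{t-1}}_{\sigma_{t-1}}.
\]
Since $\norm{\rho_0}_{\sigma_0}=1$, we obtain $\norm{\E F\rho_m}_{\sigma_m}\le\norm{F}_{q'}$. By continuity this holds for all $F\ge0$.

Define a map $R_t$ from matrices, with the Frobenius norm, to $L^2(\mu^{\otimes t})$ by
\begin{equation}\label{eq:R}
(R_tv)(\mathbf{x})=\Tr\big(\sigma_t^{-1/4}v\,\sigma_t^{-1/4}\rho_t(\mathbf{x})\big).
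\end{equation}
The operator $\Lambda_t=R_tR_t^\dagger$ has kernel $\Tr(\rho_t(\mathbf{x})\sigma_t^{-1/2}\rho_t(\mathbf{x}')\sigma_t^{-1/2})$. This kernel is nonnegative and has mean one in each variable. It is the Markov kernel of the pretty good measurement. For any complex $F$,
\[
\norm{R_m^\dagger F}_2^2\le\ip{|F|}{\Lambda_m|F|}=\norm{\E|F|\rho_m}_{\sigma_m}^2\le\norm{F}_{q'}^2 .
\]
By duality, $\norm{R_mv}_q\le\norm{v}_2$. Take $v=\sigma_m^{1/4}O\sigma_m^{1/4}$. \qed

\section{Low-rank approximation}\label{app:rank}

We first take $\mu$ finitely supported and the experiment faithful. The next lemma is the usual passage from hypercontractivity to rapid mixing \cite{DS}.

\begin{lemma}[Counting singular values]\label{lem:count}
Let $j=\lceil\log m/\log(q-1)\rceil$. For each $t\le m$, the number of eigenvalues of $R_t^\dagger R_t$ that are at least $\epsilon$ is at most
\begin{equation}\label{eq:r}
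r=\mu_*^{-1}\epsilon^{-2j}=\mu_*^{-1}\,m^{\cO(\log(1/\epsilon)/(\gamma\mu_*))}.
\end{equation}
\end{lemma}
\begin{proof}
Theorem~\ref{thm:hyper} and its dual, applied to the first $t$ controls, give $\norm{\Lambda_tF}_q\le\norm{F}_{q'}$. For $s\ge q'$, Jensen's inequality gives $|\Lambda_tF|^{s/q'}\le\Lambda_t|F|^{s/q'}$, and hence $\norm{\Lambda_tF}_{(q-1)s}\le\norm{F}_s$. Iterating from $s=2$ yields
\[
\norm{\Lambda_t^jF}_\infty\le\mu_*^{-t/(2m)}\norm{\Lambda_t^jF}_{2m}\le\mu_*^{-1/2}\norm{F}_2 .
\]
So every row of the kernel of $\Lambda_t^j$ has squared $L^2$ norm at most $1/\mu_*$, and $\Tr\Lambda_t^{2j}\le1/\mu_*$. The operators $\Lambda_t$ and $R_t^\dagger R_t$ have the same nonzero eigenvalues.
\end{proof}

The construction below resembles Hankel-norm model reduction for time-varying systems \cite{DV}.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
We use the monotonicity theorem of Lieb and Uhlmann \cite{Lieb}. For any channel $\Psi$, state $\sigma$ and matrix $O$, it states that
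\begin{equation}\label{eq:lieb}
\norm{\sigma^{1/4}\Psi^\dagger(O)\sigma^{1/4}}_2\le\norm{\Psi(\sigma)^{1/4}O\,\Psi(\sigma)^{1/4}}_2 .
\end{equation}
Let $\cM_x=\Phi_t\circ(\cN_x\otimes\mathrm{id})$, and let $T_t$ send a matrix $v$ to the matrix-valued function
\[
x\mapsto\sigma_{t-1}^{1/4}\,\cM_x^\dagger\big(\sigma_t^{-1/4}v\,\sigma_t^{-1/4}\big)\,\sigma_{t-1}^{1/4},
\]
whose entries lie in $\cF$. Then $R_t=(R_{t-1}\otimes I)T_t$. The map $T_t$ is a contraction. This follows from Eq.~\eqref{eq:lieb} for the input $\mathrm{diag}(\mu)\otimes\sigma_{t-1}$ and the channel that reads $x$ from the first register and applies $\cM_x$ to the second.

We construct the orthogonal projections $P_t$ onto $V_t$ so that
\begin{equation}\label{eq:inv}
R_t^\dagger(I-P_t)R_t<\epsilon I .
\end{equation}
This holds for $t=0$ with $P_0=I$. Suppose it holds for $t-1$, and let $Q=P_{t-1}\otimes I$. Since $T_t$ is a contraction, the remaining budget
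\[
H=\epsilon I-R_t^\dagger(I-Q)R_t
\]
is positive definite. Let $V_t$ be spanned by the left singular vectors of $S=QR_tH^{-1/2}$ with singular value at least one. Then $V_t\subseteq V_{t-1}\otimes\cF$ and $S^\dagger(Q-P_t)S<I$. The latter inequality says that $R_t^\dagger(Q-P_t)R_t<H$, which is Eq.~\eqref{eq:inv}. Moreover,
\[
S^\dagger S-I=H^{-1/2}(R_t^\dagger R_t-\epsilon I)H^{-1/2}.
\]
Sylvester's law of inertia and Lemma~\ref{lem:count} now give $\dim V_t\le r$.

The function in the theorem is $R_mv$ with $v=\sigma_m^{1/4}\mathcal{E}^\dagger(O)\sigma_m^{1/4}$. H\"older's inequality gives $\norm{v}_2\le1$, so Eq.~\eqref{eq:inv} gives the required error bound.

It remains to remove the two assumptions. For an experiment that is not faithful, take faithful approximations and a convergent subsequence of the projections $(P_1,\dots,P_m)$. These act on the fixed spaces $\cF^{\otimes t}$, and the ranks, inclusions and error bound pass to the limit. For a general $\mu$, use the distribution $\mu'$ from Lemma~\ref{lem:finite}. Linear functions of the Choi matrix have the same inner products under $\mu$ and $\mu'$. The two versions of $\cF^{\otimes t}$ are therefore the same Hilbert space, and the statement transfers.
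\end{proof}

The last step applies to any two distributions with equal first and second moments. In particular, every unitary $2$-design, such as a uniformly random Clifford gate, inherits Theorem~\ref{thm:rank} from the Haar measure.

\section{Learning to predict an unknown experiment}\label{app:learn}

The \emph{rank at cut $t$} of a function in $\cF^{\otimes m}$ is its rank as an element of $\cF^{\otimes t}\otimes\cF^{\otimes(m-t)}$. The following analysis adapts the agnostic learner for matrix product states in \cite{Bakshi}. The paired runs are those of \cite{KM}.

\begin{lemma}[Learning near a low-rank function]\label{lem:learn}
Suppose that $f_*\in\cF^{\otimes m}$ has rank at most $r$ at every cut, $\norm{f_*}_2\le1$, and $\norm{f-f_*}_2^2\le\epsilon/3$. With $\eta=\epsilon^2/(108m^2r)$, the algorithm of Section~\ref{sec:alg} achieves Eq.~\eqref{eq:goal} with probability $1-\delta$, using $\mathrm{poly}(m,r,D,1/\epsilon)\log(1/\delta)$ runs and time. This holds for any outcomes $y\in[-1,1]$ with mean $f$.
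\end{lemma}
\begin{proof}
Assume inductively that $\dim W_{t-1}\le1/\eta$; the algorithm aborts if this fails. The matrix $M$ then has at most $D/\eta$ rows. It satisfies $M_{ab}=\E_{\mathbf{z}}f_a(\mathbf{z})\overline{f_b(\mathbf{z})}$, where $f_a(\mathbf{z})=\E_{\mathbf{x}}\overline{u_a(\mathbf{x})}f(\mathbf{x},\mathbf{z})$. Thus $M\ge0$ and $\Tr M\le1$.

The batch used at step $t$ is independent of $W_{t-1}$. The random variable in Eq.~\eqref{eq:M} has second moment at most one, because $\mathbf{x}$ and $\mathbf{x}'$ are independent. A batch of size $\cO(D^2\eta^{-4}\log(mD/(\eta\delta)))$ therefore estimates all entries to accuracy $\eta^2/D$, except with probability $\delta/(m+1)$. In that case $\norm{\hat M-M}\le\eta$. The compression of $M$ to $W_t$ is then at least $\eta I$, so $\dim W_t\le1/\eta$. Its compression to the discarded space is at most $3\eta I$.

Let $Q_t$ project onto $W_t\otimes\cF^{\otimes(m-t)}$, and let $e_t=(Q_{t-1}-Q_t)f$. As a matrix at cut $t$, the function $e_t$ has operator norm at most $\sqrt{3\eta}$, while $f_*$ has trace norm at most $\sqrt r$. Hence $|\ip{f_*}{e_t}|\le\sqrt{3r\eta}=\epsilon/(6m)$. For $e=f-Q_mf=\sum_te_t$, we get
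\[
\norm{e}_2^2=\ip{f}{e}\le\norm{f-f_*}_2\norm{e}_2+\frac{\epsilon}{6}.
\]
This implies $\norm{e}_2^2\le\norm{f-f_*}_2^2+\epsilon/3\le2\epsilon/3$. The last batch estimates the at most $1/\eta$ coefficients of $Q_mf$ to accuracy $\eta^2$, which adds at most $\epsilon/3$. Taking the real part does not increase the error. All basis functions are evaluated by products of matrices of size at most $D/\eta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(a)]
Apply Theorem~\ref{thm:rank} with error $\epsilon/3$, and let $f_*$ be the projection of $f$ onto $V_m$. Since $V_m\subseteq V_t\otimes\cF^{\otimes(m-t)}$, this function has rank at most $r$ at every cut. Apply Lemma~\ref{lem:learn}.
\end{proof}

For the extension to many observables, a randomized Pauli measurement gives an unbiased estimator, bounded by $3^k$, of every Pauli observable of weight at most $k=\cO(1)$. Apply Lemma~\ref{lem:learn} to each of these $\cO(n^k)$ observables, after rescaling, on the same data, and take a union bound. By \cite[Corollary 4]{HCP}, the Pauli coefficients of a $k$-local observable $O$ of bounded degree have $\ell_1$ norm $\cO(\norm{O})$. The triangle inequality then gives error $\cO(\epsilon\norm{O}^2)$ for every such $O$.

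\begin{proof}[Proof of Theorem~\ref{thm:patch}(a)]
Let $u=1-\cos\theta$. Choose $\theta_*\in(0,w]$ with $1-\cos\theta_*=\E u^2/\E u$. Let $\mu'$ put total weight $(\E u)^2/\E u^2$ equally on $\pm\theta_*$, and the rest on $0$. It has the same first and second moments of $(\cos\theta,\sin\theta)$ as $\mu_w$. Since $\frac{11}{24}\theta^2\le u\le\frac12\theta^2$, the total weight on $\pm\theta_*$ lies in $[0.46,0.67]$. Every weight is thus at least $1/5$. The covariance matrix is diagonal, with entries $\Theta(w^4)$ and $\Theta(w^2)$, so Lemma~\ref{lem:rot} gives $\gamma=\Theta(w^2)$. By Eq.~\eqref{eq:r}, Theorem~\ref{thm:rank} holds with $r=m^{\cO(w^{-2}\log(1/\epsilon))}$.

For the other bound, let $\bar\cN=\E\cN_x$. Expand $f=\sum_{T\subseteq[m]}f_T$, where $f_T$ has $\cN_{x_t}-\bar\cN$ in the slots $t\in T$ and $\bar\cN$ in the others. These terms are orthogonal, and $|f_T|\le(2w)^{|T|}$ because $\norm{\cN_x-\bar\cN}_\diamond\le2w$. Dropping the terms with $|T|>k$ gives squared error at most
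\[
\sum_{j>k}\frac{(4mw^2)^j}{j!}\le2^{-k}e^{8mw^2}.
\]
This is at most $\epsilon/3$ for some $k=\cO(mw^2+\log(1/\epsilon))$. The remaining function has norm at most one and is a combination of at most $(2m+1)^k$ product functions. In both cases, Lemma~\ref{lem:learn} applies with $D=3$.
\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{From a readout to a hard family}

\begin{lemma}[Counting hypotheses]\label{lem:hard}
Suppose that a procedure using a block of $L$ controls produces a classical outcome $\omega$. Let $\chi$ be a real function of the settings of the block, with mean zero and variance one. Suppose that $\lambda=\E\big[\E[\chi|\omega]^2\big]>0$ and that $Y=\E[\chi|\omega]/\sqrt\lambda$ satisfies $\E Y^4\le C$. If $k,B$ are positive integers with $B\ge5Ck$, $kBL\le m$ and $\epsilon\le\lambda^k/100$, then $N_\mu(m,\epsilon)\ge B^k/16$.
\end{lemma}
\begin{proof}
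Run the procedure on $k$ groups of $B$ blocks each, and discard any unused controls. For $T\in[B]^k$, let $Y_T$ and $\chi_T$ be the products of $Y$ and $\chi$ over the blocks that $T$ selects, one from each group. Both families are orthonormal. Let $M=B^k$. For $\varepsilon\in\{\pm1\}^M$, consider the experiment with outcome
\[
F_\varepsilon=\mathrm{sign}\Big(\sum_T\varepsilon_TY_T\Big).
\]
Let $f_\varepsilon$ be its mean given the settings, and let $c_\varepsilon=(\E F_\varepsilon Y_T)_T$. Then $\norm{c_\varepsilon}\le1$. Independence of the blocks gives $\ip{\chi_T}{f_\varepsilon}=\lambda^{k/2}(c_\varepsilon)_T$.

Choose $\varepsilon$ uniformly, and let $A$ be the average of $Y^2$ over one group. Khintchine's inequality \cite{Szarek} states that $\E|\sum_T\varepsilon_Ta_T|\ge\norm{a}/\sqrt2$ for real $a$. We also have $\sqrt A\ge1+\frac12(A-1)-\frac12(A-1)^2$. Therefore
\begin{equation}\label{eq:khin}
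\E_\varepsilon\frac{\ip{c_\varepsilon}{\varepsilon}}{\sqrt M}\ge\frac{(\E\sqrt A)^k}{\sqrt2}\ge\frac1{\sqrt2}\Big(1-\frac{C}{2B}\Big)^k\ge0.6 .
\end{equation}
Given the learner's output $h$, which we may take to be real, let $v_h$ be the projection of $(\lambda^{-k/2}\ip{\chi_T}{h})_T$ onto the unit ball. If the learner succeeds, then $\norm{v_h-c_\varepsilon}\le0.1$. In any case this distance is at most $2$. Eq.~\eqref{eq:khin} thus gives $\E\ip{v_h}{\varepsilon}/\sqrt M\ge0.3$.

For each value of its random coins, a learner that makes $N$ runs has at most $2^N$ possible outputs. The expected maximum of $\ip{v}{\varepsilon}$ over $2^N$ vectors in the unit ball is at most $\sqrt{2N\ln2}$. Hence $2N\ln2\ge0.09M$, and $N\ge M/16$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
If $\mu$ is not a point mass, some input state and binary measurement give an outcome $\omega$ whose mean is a nonconstant function of $x$. Let $\chi$ be that function, centered and normalized. Then $\lambda>0$ and $C<\infty$ depend only on $\mu$. Apply Lemma~\ref{lem:hard} with $L=1$, $k=\lfloor\log(1/(100\epsilon))/\log(2/\lambda)\rfloor$, and $B=\lfloor m/k\rfloor$.
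\end{proof}

\subsection{Reading a sum of settings}

A \emph{gadget} with real parameter $s$ prepares a pure input with an ancilla, applies the control, and applies an isometry to the output and the ancilla. The input and the isometry may depend on $s$. Let $\Psi_s(x)$ be the resulting unit vector, including the environment of the control, on which the gadget does not act.

Let $g$ be a real function with mean zero and variance $v^2>0$. For a block of $L$ controls, set $\kappa=1/(v\sqrt L)$ and $S=\kappa\sum_{i=1}^Lg(x_i)$.

\begin{lemma}[Pointer readout]\label{lem:pointer}
Let $J\ge2$, and suppose that $\E_x\norm{\Psi_{(j+1)\kappa}(x)-e^{i\kappa g(x)}\Psi_{j\kappa}(x)}^2\le\alpha^2$ for $0\le j<J$. Then a procedure using the block once has a complex outcome $\omega$ with
\begin{equation}
\E|\omega-e^{iS}|^2\le\zeta:=4\pi^2/J^2+2L\alpha^2 .
\end{equation}
\end{lemma}
\begin{proof}
Multiply each $\Psi_{j\kappa}$ by a constant phase so that the mean overlaps $o_j=\E_x\ip{e^{i\kappa g}\Psi_{j\kappa}}{\Psi_{(j+1)\kappa}}$ are nonnegative. This preserves the hypothesis, so $2-2o_j\le\alpha^2$. Let $\Omega_j=\bigotimes_i\Psi_{j\kappa}(x_i)$. By independence,
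\[
\E\norm{\Omega_{j+1}-e^{iS}\Omega_j}^2=2-2o_j^L\le L\alpha^2 .
\]
Prepare a pointer in the sine state $\sum_{j=0}^{J-1}c_j|j\rangle$, where $c_j=\sqrt{2/J}\sin(\pi j/J)$, as in optimal phase estimation \cite{BDM}. Run the gadget with parameter $j\kappa$ on each control. Only the input and the isometry are conditioned on $j$, so this is an allowed procedure. It produces the state $\sum_jc_j|j\rangle\otimes\Omega_j$.

Measure the cyclic shift $|j+1\rangle\mapsto|j\rangle$ of the pointer, and let $\omega$ be the observed eigenvalue. Since $c_0=c_J=0$,
\[
\E|\omega-e^{iS}|^2=\sum_{j=0}^{J-1}\E\norm{c_{j+1}\Omega_{j+1}-e^{iS}c_j\Omega_j}^2\le2\sum_{j=0}^{J-1}(c_{j+1}-c_j)^2+2L\alpha^2\le\zeta.\qedhere
\]
\end{proof}

By the central limit theorem, $\Var(\sin S)\to(1-e^{-2})/2$. Take $L$ large enough that $\Var(\sin S)\ge1/4$, and let $\chi$ be $\sin S$, centered and normalized. Then $|\chi|\le4$. Using $\mathrm{Im}\,\omega$ to predict $\sin S$ shows that $\lambda\ge1-4\zeta$. If $\zeta\le1/8$, Lemma~\ref{lem:hard} therefore applies with $C=32$. Taking $B=160k$ gives
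\begin{equation}\label{eq:final}
N_\mu(m,1/200)\ge2^k\qquad\text{whenever }1\le k\le\frac1{8\zeta}\text{ and }160k^2L\le m .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Let $(\tau,\Delta,g)$ solve Eq.~\eqref{eq:kick}. By Lemma~\ref{lem:linear}, $g$ is continuous and bounded, and so it has positive variance. Subtract its mean, which preserves Eq.~\eqref{eq:kick}, and let $\Theta$ be the corresponding linear map.

For a small $s_0>0$, put $b=s_0^{2/3}$. For $|s|\le s_0$, the matrix
\[
\tau_s=(1-b)(\tau-s\Delta)+bI/d
\]
is a state with $\tau_s\ge bI/(2d)$. On the space $\cK=\sum_x\cK_x$, define linear maps
\[
A_s(K)=K\tau_s^{1/2},\qquad T_s(K)=\sqrt{1-b}\,\big(K\tau^{1/2}+is\,\Theta(K)\big)\oplus\sqrt{b/d}\,K .
\]
We identify matrices with vectors on the output and a $d$-dimensional ancilla. Then $A_s(K)$ is the result of applying $K$ to the canonical purification of $\tau_s$. For $K\in\cK_x$ and $K'\in\cK_{x'}$, Eq.~\eqref{eq:kick} gives
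\[
\ip{T_sK}{T_sK'}=\ip{A_sK}{A_sK'}+(1-b)s^2\ip{\Theta K}{\Theta K'} .
\]
By sesquilinearity, this holds on all of $\cK$. Since $A_s^\dagger A_s\ge b/(2d)$, the singular values of $T_sA_s^{-1}$ on $A_s(\cK)$ are $1+\cO(s^2/b)$. Let $W_s$ be the isometric factor in its polar decomposition. The target space has larger dimension than the output and ancilla together, so $W_s$ extends to an isometry on their whole space. It satisfies $\norm{W_sA_s-T_s}=\cO(s^2/b)$.

For $K\in\cK_x$, we have $\Theta(K)=g(x)K\tau^{1/2}$, and hence
\[
\norm{T_sK-e^{isg(x)}T_0K}=\cO(s^2+|s|\sqrt b)\,\norm{K}_2 .
\]
The gadget $\Psi_s(x)=\bigoplus_jW_sA_sK_{x,j}$ is therefore within $\cO(s_0^{4/3})$ of $e^{isg(x)}\bigoplus_jT_0K_{x,j}$, uniformly in $x$ and $|s|\le s_0$.

Apply Lemma~\ref{lem:pointer} with $J=\lceil L^{1/14}\rceil$, $s_0=J\kappa$, and $\alpha=\cO(s_0^{4/3})$. For large $L$, the number $s_0$ is small, and
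\[
\zeta=\cO\big(J^{-2}+J^{8/3}L^{-1/3}\big)=\cO(L^{-1/7}).
\]
Take $L=\lfloor m^{7/9}\rfloor$ and $k=\lfloor cm^{1/9}\rfloor$ for a small constant $c>0$. Eq.~\eqref{eq:final} proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:patch}(b) and (c)}

Let $g=\theta/2$, so that $v=\Theta(w)$. The distribution of $S$ does not depend on $w$. For $|s|\le1/2$, choose a qubit state $\psi_s$ with $Z\psi_s=s\psi_s+\sqrt{1-s^2}\,\psi_s^\perp$, where $\psi_s^\perp$ is a unit vector orthogonal to $\psi_s$. The gadget prepares $\psi_s$, applies the control, and maps $\psi_s,\psi_s^\perp$ to $|0\rangle,|1\rangle$. It produces
\[
\Psi_s=(\cos g+is\sin g)|0\rangle+i\sqrt{1-s^2}\,\sin g\,|1\rangle .
\]
Differentiating gives
\[
\partial_s\Psi_s-ig\Psi_s=\big(i\sin g-ig\cos g+sg\sin g\big)|0\rangle+\Big(g\sqrt{1-s^2}-\frac{is}{\sqrt{1-s^2}}\Big)\sin g\,|1\rangle ,
\]
which has norm $\cO(w^2+|s|w)$. So Lemma~\ref{lem:pointer} applies with $\alpha=\cO(\kappa(w^2+J\kappa w))$, provided that $J\kappa\le1/2$. Take $J=\lceil(w\sqrt L)^{1/2}\rceil$. Once $w\sqrt L$ exceeds an absolute constant, all requirements on $J$ and $L$ hold, and
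\begin{equation}\label{eq:zeta}
\zeta=\cO\Big(w^2+\frac1{w\sqrt L}\Big).
\end{equation}

For part (b), take $L=\lfloor\sqrt m\rfloor$. For small fixed $w$ and large $m$, Eq.~\eqref{eq:zeta} gives $\zeta\le1/8$ and $\lambda\ge e^{-C_0w^2}$ for an absolute constant $C_0$. Apply Lemma~\ref{lem:hard} with
\[
k=\Big\lfloor\frac{\ln(1/(100\epsilon))}{C_0w^2}\Big\rfloor=\Omega\big(w^{-2}\log(1/\epsilon)\big),\qquad B=\lfloor\sqrt m/k\rfloor .
\]
This gives $N_{\mu_w}(m,\epsilon)\ge m^{k/3}$ for large $m$. Part (a) supplies the matching upper bound.

For part (c), take $k=\lfloor c\min\{w^{-2},(mw^2)^{1/4}\}\rfloor$ and $L=\lfloor m/(160k^2)\rfloor$. Both $k$ and $w\sqrt L$ tend to infinity with $m$. Eq.~\eqref{eq:zeta} gives
\[
k\zeta=\cO\Big(kw^2+\frac{k^2}{\sqrt{mw^2}}\Big)=\cO(c).
\]
For a small absolute constant $c$, Eq.~\eqref{eq:final} yields $N_{\mu_w}(m,1/200)\ge2^k$. Substituting $w=m^{-\nu}$ completes the proof. \qed

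\end{document}
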